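# On the ridge of large growth in Gaussian elimination with partial pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with partial pivoting can have an exponentially large growth factor. Edelman, Urschel, and Zhu found that the matrices of maximum growth are very sensitive to perturbation. They pictured these matrices as lying on a ridge, and suggested that perturbations tailored to the algorithm might help more generally. We study this picture for arbitrary real $n\times n$ matrices, in exact arithmetic. We prove that a Gaussian perturbation of standard deviation $\sigma\le1$ of any matrix of norm at most one has growth at most $n^{O(\log n)}/\sigma$ with high probability. The best previous dependence on $\sigma$ was $\sigma^{-O(\log\log n)}$. For small perturbations our bound is sharp up to the constant in the exponent, even if the perturbation is tailored to the matrix: for $2^{-n+\sqrt n}\le\epsilon\le n^{-C\log n}$, there is a ball of radius $\epsilon$ about an orthogonal matrix in which every matrix has growth $n^{\Omega(\log n)}/\epsilon$. For radius $n^{-\alpha}$, with $\alpha>0$ fixed, there is such a ball in which every matrix has growth $n^{\Omega(\log\log n)}$, matching an upper bound of Urschel.

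## 1. Introduction to the Ridge of Large Growth

Dense linear systems are usually solved by Gaussian elimination with partial pivoting. The error analysis of this algorithm depends on $\operatorname{growth}(A)$, the largest magnitude of an entry met during elimination, divided by $\|A\|_{\max}$. Wilkinson [14] showed that this can be as large as $2^{n-1}$, and Higham and Higham [6] described all real matrices attaining that value. Such behavior is rare. Gaussian matrices typically have polynomial growth, by Huang and Tikhomirov [7], and in fact growth $n^{1/2+o(1)}$, by Urschel [12]. Spielman and Yu [11] give lower bounds for the tail probabilities.

Edelman, Urschel, and Zhu [3] examined the surroundings of the maximum growth matrices. They proved that, with the pivot order held fixed, changing one well-chosen entry by $\epsilon$ lowers the last pivot to at most about $4/\epsilon$ [3, Corollary 2.5]. They described these matrices as a ridge, and raised the possibility that a similar phenomenon, and a similar benefit from tailored perturbations, holds for other matrices. Both questions concern the quantity
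$$\Gamma_n(\epsilon)=\sup_{\|A\|\le1}\ \inf_{\|E\|\le\epsilon}\operatorname{growth}(A+E),$$
where $\|\cdot\|$ is the $2$-norm and $A+E$ is nonsingular. This is the largest growth that can persist on an entire ball of radius $\epsilon$.

Smoothed analysis gives upper bounds. Let $G$ have independent standard normal entries, and let $\|\bar A\|\le1$. Without pivoting, $\bar A+\sigma G$ typically has growth at most $n^{O(1)}/\sigma$, by Sankar, Spielman, and Teng [9]. With partial pivoting the row order depends on the noise, and the problem is harder. Sankar [8] proved the bound $(n/\sigma)^{O(\log n)}$. Urschel [12] improved it to $n^{O(1)}\sigma^{-O(\log\log n)}$, and suggested that polynomially small noise should give polynomial growth. Neither bound has the $1/\epsilon$ profile found in [3], and neither improves on $2^{n-1}$ when $\sigma=2^{-\Omega(n)}$.

We prove in Theorem 2.3 that the smoothed growth is at most $n^{O(\log n)}/\sigma$. This improves on [12] once $\sigma\le n^{-C\log n/\log\log n}$. For inverse polynomial $\sigma$, the bound of [12] remains the better one. We then give two lower bounds that hold for every perturbation (Theorems 3.4 & 4.2). For large $n$, these results and [12] yield
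$$\Gamma_n(\epsilon)=\begin{cases} n^{\Theta(\log n)}/\epsilon & \text{for } 2^{-n+\sqrt n}\le\epsilon\le n^{-C\log n},\\[1ex] n^{\Theta(\log\log n)} & \text{for } \epsilon=n^{-\alpha},\ \alpha>0 \text{ fixed}.\end{cases}\tag{1.1}$$
So the $1/\epsilon$ profile holds near every matrix, up to a quasi-polynomial factor that cannot be removed. In both ranges, Gaussian noise already attains the worst-case rate of the best tailored perturbation. In particular, some orthogonal matrices have no matrix of polynomial growth within distance $1/n$.

Throughout, arithmetic is exact and ties between pivot candidates may be broken in any way. The letters $c$ and $C$ denote positive absolute constants.

## 2. Gaussian Perturbations & Rook Pivoting

Here we bound the pivots of a factorization in which both triangular factors have bounded entries (Lemma 2.1). We then show that the pivot order of $\bar A+\sigma G$ can be learned from noisy measurements (Lemma 2.2), and combine the two facts (Theorem 2.3, Corollary 2.4). The first lemma is a threshold form of Foster's bound for rook pivoting [5]. Its use of determinants goes back to Wilkinson [14].

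**Lemma 2.1.** *Let $L$ be lower and $N$ upper unitriangular, both $n\times n$, with $\|L\|_{\max}\le1$ and $\|N\|_{\max}\le\beta$. If $D=\operatorname{diag}(d_1,\dots,d_n)$, then*
$$\max_t|d_t|\le(2n^2\beta)^{2\log_2n+2}\,\|LDN\|.$$

*Proof.* Assume $D\ne0$. Let $q=2n^2\beta$, $\tau\ge\|LDN\|$, and $J=\{t:|d_t|>\tau\}$. Setting $d_t=0$ for $t\notin J$ changes $LDN$ by at most $n^2\beta\tau$ in norm, and so leaves a matrix of norm at most $q\tau$. Its principal minor on $J$ is $\prod_{t\in J}d_t$. Hence $\prod_{t\in J}(|d_t|/\tau)\le q^{|J|}$. Every factor exceeds one, so at most half of them exceed $q^2$. By induction, at most $n/2^j$ of the $|d_t|$ exceed $q^{2j}\|LDN\|$. Take $j=\lfloor\log_2n\rfloor+1$. ∎

The *padded inverse* of an $n\times n$ matrix for the rows $i_1,\dots,i_k$ is formed by inverting its block in these rows and columns $1,\dots,k$. The result is placed in rows $1,\dots,k$ and columns $i_1,\dots,i_k$ of an $n\times n$ zero matrix.

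Let $n\ge2$ and $A=\bar A+\sigma G$, which is almost surely invertible. Let $i_t$ be its $t^{th}$ pivot row and $\ell_t$ its $t^{th}$ vector of multipliers. Thus $\|\ell_t\|_\infty=1$, and $\ell_t$ equals one at $i_t$ and zero at $i_1,\dots,i_{t-1}$. Let $A_t^-$ be the padded inverse of $A$ for $i_1,\dots,i_{t-1}$, and put
$$\Pi_t=I-AA_t^-,\qquad z_t=\Pi_t^Te_{i_t}.$$
Then $\Pi_tA$ is the Schur complement before step $t$, padded with zeros, and $\Pi_{t+1}=\Pi_t-\ell_tz_t^T$. Therefore
$$AA_t^-=\sum_{s<t}\ell_sz_s^T.\tag{2.1}$$

Conditioning on the pivots would destroy the Gaussian law of $A$. We condition instead on measurements just accurate enough to predict them. This is in the spirit of Kalman filtering and of stochastic localization [4]. Fix $\delta\in(0,1)$, and set
$$\Lambda=2n^3/\delta,\qquad K=20\Lambda^5,\qquad \Omega_1=\sigma^{-2}I.$$
For $t=1,\dots,n$, given measurements $V_1,\dots,V_{t-1}$ and guesses $j_1,\dots,j_{t-1}$, proceed as follows.

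1. Let $B_t=\mathbb E[A\mid V_1,\dots,V_{t-1}]$. Let $B_t^-$ be its padded inverse for $j_1,\dots,j_{t-1}$, or zero if the block is singular. Put $\hat\Pi_t=I-B_tB_t^-$.
2. Let $y_t$ be the positive multiple of $(I-B_t^-B_t)e_t$ with $y_t^T\Omega_t^{-1}y_t=1$. Put $Y_t=K\,[\,y_t\ \ B_t^-\,]$ and $\Omega_{t+1}=\Omega_t+Y_tY_t^T$.
3. Measure $V_t=AY_t+Z_t$, where $Z_t$ is a new $n\times(n+1)$ standard Gaussian matrix.
4. Let $j_t\notin\{j_1,\dots,j_{t-1}\}$ be the first index maximizing $|(\hat\Pi_tV_te_1)_j|$.

Define $B_{n+1}$ in the same way, and write $\Delta_t=A-B_t$. Each $Y_s$ is a function of earlier measurements. So the density of $A$ given $V_1,\dots,V_{t-1}$ is proportional to
$$\exp\Big(-\tfrac1{2\sigma^2}\|A-\bar A\|_F^2-\tfrac12\sum_{s<t}\|V_s-AY_s\|_F^2\Big).$$
Under this conditioning the rows of $\Delta_t$ are independent $N(0,\Omega_t^{-1})$ vectors, and $g_t=\Delta_ty_t$ is standard Gaussian.

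Let $\mathcal E$ be the event that, for all $t$,
$$\|G\|,\ \|g_t\|,\ \|Z_te_1\|,\ \|\Delta_{t+1}Y_t\|\le\Lambda,\tag{2.2}$$
$$|\phi^T\hat\Pi_tAy_t|\ge\|\hat\Pi_t^T\phi\|/\Lambda.\tag{2.3}$$
Here $\phi$ ranges over the vectors $e_i$ and $e_i\pm e_j$, $i<j$, whose indices lie outside $\{j_1,\dots,j_{t-1}\}$. Note that $\hat\Pi_t^T\phi\neq0$, as it agrees with $\phi$ outside this set.

**Lemma 2.2.** *We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, for every $t$, the guess $j_t$ equals $i_t$, the matrix $\Theta_t=\Delta_tA_t^-$ has norm at most $1/(4\Lambda^2)$, and*
$$A_t^-=B_t^-(I-\Theta_t),\qquad Ay_t=d_t\ell_t+AA_t^-g_t,\qquad\|z_t\|\le2\Lambda|d_t|\tag{2.4}$$
*for some scalar $d_t\ne0$.*

*Proof.* Since $Y_tY_t^T\preceq\Omega_{t+1}$, we have $\mathbb E\|\Delta_{t+1}Y_t\|_F^2\le n^2$. By Markov's inequality, (2.2) fails with probability at most $3n^3/\Lambda^2\le\delta/2$. Given the earlier measurements, $\phi^T\hat\Pi_tAy_t$ is normal with standard deviation $\|\hat\Pi_t^T\phi\|$. So each of the at most $n^3$ inequalities (2.3) fails with probability at most $1/\Lambda$. This proves the first claim.

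We now work on $\mathcal E$. Suppose that $j_s=i_s$ for $s<t$ and $\|\Theta_t\|\le1/(4\Lambda^2)$, which is trivial for $t=1$. Let $S=(i_1,\dots,i_{t-1})$. The pivot block of $B_t$ is $I-(\Theta_t)_{S,S}$ times that of $A$, and so is invertible. The identities $B_t^-AA_t^-=B_t^-$ and $B_t^-B_tA_t^-=A_t^-$ give
$$A_t^-=B_t^-(I-\Theta_t),\qquad \Pi_t=\hat\Pi_t(I-\Theta_t).$$
The vector $B_ty_t$ vanishes on $S$, so $A_t^-Ay_t=A_t^-g_t$. Hence
$$v:=\Pi_tAy_t=\hat\Pi_t(Ay_t-\Theta_tg_t),\qquad \hat v:=\hat\Pi_tV_te_1/K=\hat\Pi_t(Ay_t+Z_te_1/K).$$
Both $\Theta_tg_t$ and $Z_te_1/K$ have norm at most $1/(4\Lambda)$. By (2.3), the numbers $\phi^Tv$ and $\phi^T\hat v$ are nonzero and have the same sign for every $\phi$. The signs of $v_i\pm v_j$ decide whether $|v_i|>|v_j|$, so $v$ and $\hat v$ have their largest entry in the same unique position.

The last nonzero coordinate of $y_t$ is the $t^{th}$. So $v$ is a nonzero multiple of the current pivot column, say $v=d_t\ell_t$. This gives $j_t=i_t$ and the second part of (2.4). Taking $\phi=e_{i_t}$ gives the third:
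$$|d_t|\ge\tfrac{3}{4\Lambda}\|\hat\Pi_t^Te_{i_t}\|\ge\tfrac1{2\Lambda}\|z_t\|.$$

It remains to bound $\Theta_{t+1}$. By (2.1) and (2.4),
$$A_{t+1}^-=A_t^-+(y_t-A_t^-g_t)z_t^T/d_t.$$
By (2.2), $\|\Delta_{t+1}y_t\|\le\Lambda/K$ and $\|\Delta_{t+1}A_t^-\|\le2\|\Delta_{t+1}B_t^-\|\le2\Lambda/K$. Therefore
$$\|\Theta_{t+1}\|\le\frac{2\Lambda+2\Lambda(\Lambda+2\Lambda^2)}{K}\le\frac{5\Lambda^3}{K}=\frac1{4\Lambda^2}.\qquad∎$$

Up to sign, $d_t$ is the $t^{th}$ pivot measured in units of the remaining uncertainty. These rescaled pivots belong to a factorization of the kind treated in Lemma 2.1.

**Theorem 2.3.** *Let $n\ge2$, $\|\bar A\|\le1$, $\sigma\in(0,1]$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\operatorname{growth}(\bar A+\sigma G)\le\frac{(n/\delta)^{C\log n}}{\sigma}.$$

*Proof.* We work on $\mathcal E$. By (2.1) and (2.4),
$$Ay_t=d_t\ell_t+\sum_{s<t}(z_s^Tg_t)\ell_s,\qquad AB_t^-=\sum_{s<t}\ell_sz_s^T(I-\Theta_t)^{-1}.\tag{2.5}$$
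Here $|z_s^Tg_t|\le2\Lambda^2|d_s|$ and $\|z_s^T(I-\Theta_t)^{-1}\|\le4\Lambda|d_s|$. So if $\|u\|\le1$, then $AY_tu$ is a combination of $d_1\ell_1,\dots,d_t\ell_t$ with coefficients of magnitude at most $3K\Lambda^2$.

Fix $t$. Let $w=\Omega_t^{-1}y_t$, $u_0=w/\sigma$, and $u_s=Y_s^Tw$ for $1\le s<t$. By the definition of $\Omega_t$,
$$y_t=u_0/\sigma+\sum_{s=1}^{t-1}Y_su_s,\qquad\sum_{s=0}^{t-1}\|u_s\|^2=w^T\Omega_tw=1.$$
Multiplying by $A$ and using (2.5), we obtain
$$Au_0/\sigma=d_t\ell_t+\sum_{s<t}N_{st}\,d_s\ell_s,\qquad|N_{st}|\le3nK\Lambda^2.$$
With the rows in pivot order, the right side is column $t$ of a product $LDN$ as in Lemma 2.1. The left side has norm at most $\|A\|/\sigma\le2\Lambda/\sigma$. Hence
$$\max_t\|z_t\|\le2\Lambda\max_t|d_t|\le(6n^3K\Lambda^2)^{2\log_2n+2}\cdot\frac{4\sqrt n\,\Lambda^2}{\sigma}.$$
By (2.1), every entry of $\Pi_tA$ has magnitude at most $(1+n^{3/2}\max_s\|z_s\|)\,\|A\|_{\max}$. Since $\Lambda\le(n/\delta)^4$, the result follows. ∎

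**Corollary 2.4.** *For $n\ge2$ and $\epsilon\in(0,1]$, we have $\Gamma_n(\epsilon)\le n^{C\log n}/\epsilon$.*

*Proof.* Take $\sigma=\epsilon/(2n)$ and $\delta=1/2$, and note that $\mathbb P(\|G\|>2n)\le1/4$. ∎

For example, fix $\beta>0$. Every matrix of norm at most one lies within $2^{-\beta n+O(\log^2n)}$ of a matrix with growth at most $2^{\beta n}$.

## 3. Tailored Perturbations & Small Radii

Here we reduce lower bounds to the construction of a possibly singular matrix (Lemma 3.1), give two building blocks (Lemmas 3.2 & 3.3), and show that the factor $n^{\Theta(\log n)}$ is necessary (Theorem 3.4).

By [9], a ball on which the pivot order is constant contains matrices of growth at most $n^{O(1)}/\epsilon$. So the pivot order must respond to the perturbation. We offer the algorithm many nearly equal rows, arranged so that the row it selects measures the perturbation and cancels its effect. That pivot choices can carry out computations was shown by Vavasis [13]. The cancellation is a form of the quantized feedback used in sigma-delta modulation [2]. The first lemma uses the familiar fact that a matrix and its orthogonal QR factor have the same multipliers (see, e.g., [1]).

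**Lemma 3.1.** *Let $\epsilon\in(0,1)$, and let $A\in\mathbb R^{n\times n}$ vanish outside its first $q$ columns. Suppose that, whenever $\|E'\|_{\max}\le\epsilon\|A\|$, the first $k$ steps of partial pivoting on $A+E'$ have nonzero pivots and leave an entry of magnitude at least $\lambda$. Then some orthogonal $Q$ satisfies*
$$\operatorname{growth}(Q+E)\ge\frac{\lambda}{2\sqrt q\,\|A\|}\qquad\text{for all }\|E\|\le\epsilon.$$

*Proof.* Write $A=QR$. Taking $E'=0$ shows that the first $k$ diagonal entries of $R$ are nonzero. So $Q+E$ and $(Q+E)R=A+ER$ admit the same first $k$ pivot rows. Their Schur complements differ by right multiplication by the trailing block of $R$, whose columns have $1$-norm at most $\sqrt q\|A\|$. Finally, $\|ER\|_{\max}\le\epsilon\|A\|$ and $\|Q+E\|_{\max}\le2$. ∎

Let $L_k$ be the $k\times k$ lower unitriangular matrix with every entry below the diagonal equal to $-(1-1/n)$, and let $\tau(k)=(2-1/n)^{k-1}$. The matrix $L_k^{-1}$ is nonnegative, with column sums $\tau(k),\dots,\tau(1)$. Also $\tau(k)\ge2^{k-2}$ for $k\le n$. This variant of Wilkinson's matrix amplifies perturbations, but essentially only in rank one.

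**Lemma 3.2.** *Let $n\ge2$ and $k\le n$. Suppose that the first $k$ columns of a matrix agree entrywise, to within $\nu$, with*
$$\begin{pmatrix}L_k\\-w\mathbf 1^T\end{pmatrix},\qquad\text{where}\quad\|w\|_\infty\le\frac12,\quad\nu\,\tau(k)\le\frac1{10n^2}.$$
*Then partial pivoting selects the first $k$ rows in order. There is a vector $h$, with $\|h\|_\infty\le2\tau(k)$ and $h_1\ge\tau(k)/2$, such that each later column $\binom yx$ becomes $x+(h^Ty)w+\xi$ with $\|\xi\|_\infty\le\|y\|_\infty$.*

*Proof.* Let $M_t$ be the leading $t\times t$ block, $t\le k$. Since $\|M_t-L_t\|_1\le n\nu$, a Neumann series gives $\|M_t^{-1}-L_t^{-1}\|_1\le\tau(k)/2$.

For $t<k$, the first $t$ entries of column $t+1$ have magnitude at most $\nu$. After $t$ steps, the other entries of that column are therefore within $\nu+4n\nu\tau(k)<1/(2n)$ of their unperturbed values. So row $t+1$ is selected.

Let $E_{21}$ be the error in the lower left block. Take $h^T=\mathbf 1^TM_k^{-1}$ and $\xi=-E_{21}M_k^{-1}y$. Then $\|\xi\|_\infty\le2n\nu\tau(k)\|y\|_\infty\le\|y\|_\infty$. ∎

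We also need matrices for which the bound of Lemma 2.1 has the right order. Shah and Urschel [10] showed that quasi-polynomial growth occurs even under complete pivoting. The following much simpler fact is enough here.

**Lemma 3.3.** *Let $p\ge2$, $m=4^p$, $s=m-2^p$, and $F=2^{(3p^2-5p)/4}$. For every $2^p\times2^p$ matrix $X$ with $\|X\|_{\max}\le1$, there is an $m\times m$ matrix $B$ with $\|B\|\le2^{p+1}$ such that $s$ steps of elimination without pivoting leave $FX$. In these steps, the pivots are at least $1/m$, the multipliers have magnitude at most $1/2$, and the entries of each pivot row have magnitude at most $m$ times the pivot. The leading blocks of $B$ of order at most $s$ have inverses of norm $2^{O(p^2)}$.*

*Proof.* Let $B_p=X$. For $h=2^j$ with $p\le j<2p$, let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$, and put
$$B_{j+1}=\begin{pmatrix}2h^{-1/2}I&-H^TB_j\\H&0\end{pmatrix}.$$
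Then $\|B_{j+1}\|\le\max(1,\|B_j\|)+1$. Eliminating the first block uses multipliers $0$ and $\pm1/2$, and leaves $(\sqrt h/2)B_j$. Taking $B=B_{2p}$ gives every claim but the last. For that one, each unitriangular factor is a product of $p$ block elementary matrices, whose inverses have norm $m^{O(1)}$. ∎

Both of our constructions have a large parameter $\Phi$ and a small parameter $\eta=\Phi^{-\kappa}$. We write $O^*(x)$ for anything with entries bounded by $\Phi^Cx$, where $C$ does not depend on $\kappa$. The absolute constant $\kappa$ is fixed last. It is taken so large that, in the finitely many estimates below, $O^*(\eta^a)$ is negligible next to $\eta^b$ when $a>b$. We use two elementary facts.

*Stability.* Reducing a row $y$ by $k$ pivot rows $V$, with leading block $M$, gives $y-y_{1:k}M^{-1}V$. If $k,y,V,M^{-1}$ are $O^*(1)$, then changing $y$ and $V$ by $O^*(\eta^a)$ changes the result by $O^*(\eta^a)$. We apply this to all pivot rows of a stage at once, so constants do not accumulate from step to step.

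*Rounding.* Suppose that the pivot is chosen among rows indexed by the points $d$ of a grid of spacing $\omega\ge\eta/\Phi$. Suppose that their entries in the pivot column are positive and equal to
$$c_0+c_1\big(dy-d^2/2+O^*(\eta^3)\big),\qquad c_1>0,\tag{3.1}$$
where $y$ lies in the range of the grid. Then the chosen $d$ satisfies $(d-y)^2\le\omega^2/4+O^*(\eta^3)$, and so $|d-y|\le\omega$.

**Theorem 3.4.** *Let $n$ be sufficiently large and $2^{-n+\sqrt n}\le\epsilon\le n^{-C\log n}$. There is an orthogonal $Q\in\mathbb R^{n\times n}$ such that*
$$\operatorname{growth}(Q+E)\ge\frac{n^{c\log n}}{\epsilon}\qquad\text{for all }\|E\|\le\epsilon.$$

*Proof.* Let $p=\lfloor\frac1{13}\log_2n\rfloor$, and take $m,s,F$ from Lemma 3.3. Then $F=n^{\Theta(\log n)}$. Set $\Phi=F$ and $\nu=n^2\epsilon$. If $C$ is large enough, then $\nu\le\eta^5$. Let $k_1,k_2,k_3$ be the largest integers for which the numbers $\tau_i=\tau(k_i)$ satisfy
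$$\tau_1\le\frac{\eta}{10n^2\nu},\qquad\tau_2\le\eta^{-1/2},\qquad\tau_3\le\frac{F\eta^{-1/2}}{20n^3}.\tag{3.2}$$
Each bound is attained to within a factor of two. Also $k_1\le n-\sqrt n$, and $k_2,k_3=O(\log^2n)$.

Let $X$ have first $k_3$ columns $\binom{L_{k_3}}{-\frac12\mathbf 1\mathbf 1^T}$ and zeros elsewhere. Let $b_1,\dots,b_m$ be the rows of the resulting matrix $B$, and let $\beta_t=b_1+\dots+b_{t-1}$. For $t\le s$, write the $t^{th}$ reduced pivot row of $B$, divided by its pivot, as $e_t^T+v_t$. Thus $v_t$ vanishes in positions $1,\dots,t$, and $\|v_t\|_\infty\le m$. Let $\mathcal D$ consist of the multiples of $\eta/(2m^2)$ in $[-2\eta,2\eta]$.

*The matrix.* The columns of $A$ form consecutive groups I, II, III, IV, of sizes $k_1,s,k_2,2^p$, followed by one *signal* column. Rows of length $m$ are placed in groups II and IV. There are four kinds of rows.

- (a) The rows of $L_{k_1}$, in group I. The first also has a $1$ in the signal column.
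- (b) For each $t\le s$, a *family* of rows $b_t+d(v_t-\beta_t)-\tfrac12d^2e_t^T$, one for each $d\in\mathcal D$. Such a row has *weight* $d$.
- (c) The rows of $L_{k_2}$, in group III. To the first we add $-\beta_{s+1}/(2m)$, and we give it weight $1/(2m)$.
- (d) The rows $b_{s+1},\dots,b_m$. The first also has $-1/2$ throughout group III.

A row of weight $w$ has $-w$ throughout group I. All unspecified entries and weights are zero. There are at most $k_1+9m^3\le n$ rows and columns, and we pad with zeros to order $n$. The entries have magnitude at most $n$, so $\|A\|\le n^2$. Now add any perturbation with entries at most $\nu$.

*Group I.* Apply Lemma 3.2. In the signal column, $\lambda:=h^Ty\ge\tau_1/4$. In every other column, $|h^Ty|\le\eta$. Divide the signal column by $\lambda$, which does not affect the pivots. Each remaining row of weight $w$ now equals its original value plus $wf+O(\eta^3)$. The row $f$ is common to all of them. It equals one in the signal column and has magnitude at most $\eta$ elsewhere. With $a_t=f-\beta_t$, family $t$ has become
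$$b_t+d(a_t+v_t)-\tfrac12d^2e_t^T+O(\eta^3).\tag{3.3}$$

*Group II.* Number these columns $1,\dots,s$. Every row of family $t$ is $b_t+O^*(\eta)$. In the unperturbed elimination by $b_1,\dots,b_s$, every row outside family $t$ has a multiplier of magnitude at most $1/2$ at step $t$. By stability and induction, the $t^{th}$ pivot comes from family $t$. Call its parameter $d_t$. The reduced pivot row, divided by the pivot, is $u_t=e_t^T+v_t+O^*(\eta)$.

Let $r_t$ be $a_t$ reduced by the first $t-1$ actual pivot rows of this stage. We claim that $r_t$ has magnitude at most $2\eta$ outside the signal column, and lies in $[\frac12,\frac32]$ in that column.

Suppose that this holds through step $t$. The reduced entry of (3.3) in column $t$ has the form (3.1), with $y=r_t(t)$. Hence $|d_t-r_t(t)|\le\eta/(2m^2)$. After step $t$, the chosen row reduces to zero, and $v_t$ is unchanged by reduction. Since $a_{t+1}=a_t-b_t$, it follows that
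$$r_{t+1}=(1+d_t)\big(r_t-r_t(t)u_t\big)+d_tv_t+O^*(\eta^2).$$
In a column $j>t$ other than the signal column, this gives
$$|r_{t+1}(j)-r_t(j)|\le|d_t-r_t(t)|\,|v_t(j)|+O^*(\eta^2)\le\frac{\eta}{2m}+O^*(\eta^2).$$
In the signal column the change is $O(\eta)$. Since $r_1=f$ and there are fewer than $m$ steps, summing these changes proves the claim.

After group II, the rows (c) consist of $L_{k_2}+O^*(\eta^3)$, with $r_{s+1}/(2m)$ added to the first. Up to $O^*(\eta)$, the rows (d) consist of $FX$ in group IV and their original entries in group III. All other remaining rows are $O^*(\eta)$. Thus $X$ has been multiplied by $F$, while the bound on the noise that accompanies the signal has only doubled.

*Group III.* Apply Lemma 3.2 with error $O^*(\eta)$. Here $w$ equals $1/2$ in the first row of (d) and zero elsewhere. In group IV we have $\|y\|_\infty\le\eta$. So afterwards that group agrees with $FX$, padded by zero rows, to within $2n\eta^{1/2}$. The signal column agrees with $\lambda'w$ to within $2$, where $\lambda'\ge\tau_2/(10m)$.

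*Group IV.* Divide this group by $F$. By (3.2), Lemma 3.2 applies to its first $k_3$ columns. In the signal column, $h^Ty\ge\tau_3\lambda'/4-4n\tau_3$ and $\|y\|_\infty\le\lambda'$. So the last row of (d) acquires an entry of at least $\tau_3\lambda'/20$.

Restoring the factor $\lambda$, we have found an entry of magnitude at least
$$\frac{\tau_1\tau_2\tau_3}{800m}\ge\frac{F}{n^{O(1)}\,\epsilon}.$$
Lemma 3.1 completes the proof. ∎

## 4. Tailored Perturbations & Inverse Polynomial Radii

Here we treat larger radii. We construct a block of elimination steps that multiplies the rest of a matrix by a large factor, while increasing its relative error far less (Lemma 4.1). Such blocks can be nested (Theorem 4.2, Corollary 4.3).

Let $k$ be large, $T=(3/2)^{k-1}$, and $\Phi=T$, so that $\eta=T^{-\kappa}$. A *design of order $r$* is a pair $(W,Y)$, where $W$ has $r$ columns, $Y$ is $r\times r$, $\|W\|_{\max}\le2$, and $\|Y\|_{\max}\le1$. A *$\rho$-realization* of it is a matrix made up of the rows of $WHY+E$ and any number of *idle* rows, where
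$$\|H-I\|_{\max}\le\rho\eta,\qquad\|E\|_{\max}\le\rho\eta^3,$$
and the idle rows have entries of magnitude at most $\rho\eta^{1/2}$.

**Lemma 4.1.** *Let $(W,Y)$ be a design of order $r$, and suppose that $R=r+r^2(k+1)\le T^{1/2}$. There is a design $(W',Y')$ of order $R$, with at most $3RT^4$ additional rows, that has the following property. For $1\le\rho\le T$, the first $R-r$ steps of partial pivoting on any $\rho$-realization of $(W',Y')$ have nonzero pivots and leave $T/4$ times an $R^C\rho$-realization of $(W,Y)$.*

*Proof.* Name the coordinate vectors of $\mathbb R^R$ as $e_j$, $q_{b,t}$, and $z_b$, where $b=(i,j)$, $1\le i,j\le r$, and $1\le t\le k$. Whenever $b$ appears in a formula, $i$ and $j$ denote its components. Define
$$\ell_{b,t}=q_{b,t}-\tfrac12\sum_{u>t}q_{b,u}-e_j,\qquad a_i=\frac1T\Big(e_i+\sum_{i',t}(3/2)^{k-t}q_{(i',i),t}\Big).$$
Each $a_i$ is orthogonal to every $\ell_{b,t}$ and every $z_b$. Let $\gamma_1=1$ and $\gamma_t=\frac12\sum_{u<t}\gamma_u$. Then
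$$\sum_t\gamma_t=T,\qquad\sum_t\gamma_t\ell_{b,t}=q_{b,1}-Te_j.\tag{4.1}$$

*The design.* Let $Y'=[\,U\ \ JY\,]$. The columns of $U$ are the $\ell_{b,t}$ in lexicographic order, followed by the $z_b$. The $j^{th}$ column of $J$ is $q_{(1,j),1}$. Put
$$\theta=\eta^{1/3},\qquad g_b=a_i+z_b/T,\qquad h_b=\sum_t\gamma_tq_{b,t}+\theta e_j,$$
and let $\mathcal D$ consist of the multiples of $\eta/T$ in $[-T^3\eta,T^3\eta]$. The matrix $W'$ has one family of rows, indexed by $d\in\mathcal D$, for each column of $U$:
$$\big(1-\tfrac12d^2\big)q_{b,t}+d\,g_b\qquad\text{for the column }\ell_{b,t},\tag{4.2}$$
$$z_b+(T/\theta)\big(d\,h_b-\tfrac12d^2z_b\big)\qquad\text{for the column }z_b.\tag{4.3}$$
Its other rows are those of $\frac14WS$, where $S$ has rows $s_i=e_i+\sum_jz_{(i,j)}$.

*The pivot order.* Consider a realization $W'HY'+E$, and write $H=I+\Delta$. The rows (4.2) and (4.3) are within $O^*(\eta^{2/3})$ of $q_{b,t}$ and $z_b$. On the columns of $U$, these unperturbed rows form a lower unitriangular matrix whose inverse has entries at most $T$. Its off-diagonal entries, and the entries of $\frac14WSU$, have magnitude at most $1/2$. By stability, each pivot comes from the family of its own column. Call the chosen parameters $d_{b,t}$ and $d_b$.

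At a given step, let $P$ hold the rows of $W'$ chosen so far, and let $U_0$ hold the corresponding columns of $U$. Define
$$x(v)=H(v-U_0\xi),\qquad\xi=(PHU_0)^{-1}PHv.$$
Then $Px(v)=0$. The current entry in row $w$ and column $v$ is $w^Tx(v)+O^*(\eta^3)$. If $v$ is the next column of $U$, or is some $e_j$, then inspection of (4.2) and (4.3) gives $Pv=O^*(\eta)$. For these $v$,
$$\xi=O^*(\eta),\qquad x(v)=v+O^*(\eta).\tag{4.4}$$

*The columns $\ell_{b,t}$.* At these steps $g_b$ is orthogonal to $\ell_{b,t}$ and to the columns of $U_0$. So
$$g_b^Tx(\ell_{b,t})=g_b^T\Delta\ell_{b,t}+O^*(\eta^2)=O(R^2\rho\eta),$$
which lies in the range of $\mathcal D$. Rounding gives $d_{b,t}=g_b^T\Delta\ell_{b,t}+O(\eta/T)$. By (4.1),
$$\sum_t\gamma_td_{b,t}=-Ta_i^T\Delta e_j+O(R\rho\eta).\tag{4.5}$$
The chosen parameters remain available at later steps, because every $x$ orthogonal to the chosen row (4.2) satisfies
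$$q_{b,t}^Tx=-\frac{d_{b,t}\,g_b^Tx}{1-d_{b,t}^2/2}.\tag{4.6}$$

*The columns $z_b$.* Let $x=x(z_b)$. By (4.4), $g_b^Tx=1/T+O^*(\eta)$ and $e_j^Tx=O^*(\eta)$. Equations (4.5) and (4.6) give
$$h_b^Tx=a_i^T\Delta e_j+O(R\rho\eta/T),$$
which again lies in the range of $\mathcal D$. By rounding,
$$Td_b=Ta_i^T\Delta e_j+O(R\rho\eta).\tag{4.7}$$

*The cancellation.* After all $R-r$ steps, let $x_l=x(e_l)$ for $l\le r$. By (4.4) and (4.6), $q_{b,t}^Tx_l=O(R^2\rho\eta/T)$. Since $a_i^TU=0$,
$$a_i^Tx_l=\delta_{il}/T+a_i^T\Delta e_l+O^*(\eta^2).$$
The definition of $a_i$ now yields
$$e_i^Tx_l=\delta_{il}+Ta_i^T\Delta e_l+O(R^3\rho\eta).$$
The middle term is the amplified error. On the other hand, $x_l$ is orthogonal to the chosen row (4.3), and $h_b^Tx_l=\theta\delta_{jl}+O^*(\eta)$. Hence
$$z_b^Tx_l=-Td_b\,\delta_{jl}+O^*(\eta^{5/3}).$$
By (4.7), the amplified error cancels in $s_i^Tx_l$:
$$s_i^Tx_l=\delta_{il}+O(R^3\rho\eta).\tag{4.8}$$

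*The Schur complement.* Split $E$ into blocks, with index $1$ for the pivot rows and the columns of $U$, and index $2$ for the rows $\frac14WS$ and the columns $JY$. Put $M=PHU+E_{11}$ and $V=PHJY+E_{12}$. In the rows $\frac14WS$, the Schur complement is exactly $\frac T4WH'Y+E'$, where
$$H'=T^{-1}SH(I-UM^{-1}PH)J,$$
$$E'=E_{22}-E_{21}M^{-1}V-\tfrac14WSHUM^{-1}E_{12}.$$
By (4.1), column $l$ of $J$ equals $Te_l$ modulo the range of $U$. So $H'_{il}=s_i^Tx_l+O^*(\eta^3)$, and (4.8) gives the required bound on $H'-I$.

The entries of $M^{-1}$ have magnitude at most $2T$. The entries of $V,W,S,H,U$ are $O(1)$, and all inner dimensions are at most $R$. Hence $\|E'\|_{\max}\le TR^{O(1)}\rho\eta^3$. For the same reason, the old idle rows now have entries at most $TR^{O(1)}\rho\eta^{1/2}$. Each unchosen family row differs from a pivot row by $O^*(\eta^{2/3})$. It therefore reduces to $O^*(\eta^{2/3})$ and becomes idle. ∎

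**Theorem 4.2.** *Let $\epsilon>0$ be sufficiently small and $n\ge1/\epsilon$. There is an orthogonal $Q\in\mathbb R^{n\times n}$ such that*
$$\operatorname{growth}(Q+E)\ge\epsilon^{-c\log\log(1/\epsilon)}\qquad\text{for all }\|E\|\le\epsilon.$$

*Proof.* Let $k$ be the largest integer with $T^{3\kappa+3}\le1/\epsilon$. Starting from $W=Y=(1)$, apply Lemma 4.1 a total of $N=\lfloor\frac12\log_2k\rfloor$ times. The orders satisfy $r_0=1$ and $r_{j+1}\le(k+2)r_j^2$. Hence
$$r_1r_2\cdots r_N\le(k+2)^{2^{N+1}}\le(k+2)^{2\sqrt k}=T^{o(1)}.$$
So the condition $R\le T^{1/2}$ always holds, and the final design $(W,Y)$ has at most $T^5\le n$ rows.

Let $A$ be $WY$ padded with zeros to order $n$. Then $\|A\|\le T^3$, and so $\epsilon\|A\|\le\eta^3$. After any perturbation with entries at most $\eta^3$, the first $r_N$ columns of $A$ form a $1$-realization.

We apply the conclusion of Lemma 4.1 $N$ times. This is allowed, as $\rho$ never exceeds $(r_1\cdots r_N)^C\le T$. We are left with $(T/4)^N$ times a $T$-realization of the design $W=Y=(1)$, and so with an entry of magnitude at least $\frac12(T/4)^N$. For large $k$, Lemma 3.1 gives growth at least $T^{N/2}$. Since $k=\Theta(\log(1/\epsilon))$, this is the stated bound. ∎

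**Corollary 4.3.** *Equation (1.1) holds for all sufficiently large $n$. In its second case, the implied constants and the threshold for $n$ may depend on $\alpha$.*

*Proof.* The first case follows from Corollary 2.4 and Theorem 3.4. In the second, the lower bound follows from Theorem 4.2 with radius $n^{-\min(\alpha,1)}$, since $\Gamma_n$ is nonincreasing.

For the upper bound we use [12, Theorem 1.6]. For large $n$, $\|\bar A\|\le1$, and $\sigma\in(0,1)$, it bounds the growth of $\bar A+\sigma G$ by
$$n^C\sigma^{-\frac2{\log2}\log\log n}$$
with probability at least $1-1/n$. Growth is measured there by the upper triangular factor alone, and ours is at most $n$ times larger. Take $\sigma=n^{-\alpha}/(2n)$, and argue as in Corollary 2.4. ∎

Theorems 3.4 and 4.2 apply to any noise distribution, on the event that the noise has norm at most $\epsilon$. For Gaussian noise, $\|\sigma G\|\le3\sqrt n\,\sigma$ with probability $1-e^{-\Omega(n)}$. So the quasi-polynomial factor in Theorem 2.3 cannot be replaced by a polynomial one. Taking $\sigma=n^{-2}$ and $\epsilon=1/n$ shows that the $\log\log n$ in the bound of [12] is also necessary. We have not determined $\Gamma_n(\epsilon)$ for radii between the two ranges of (1.1), and we have not treated growth in floating point arithmetic.
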